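# Supermatrix Rooted Triples Scored with Simple Models Are Consistent for General Clocklike Substitution Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SuperMatrix Rooted Triple method (SMRT-ML) estimates a species tree from the maximum likelihood clock trees of all three-taxon subsets of a concatenated alignment. DeGiorgio and Degnan proved it consistent under the multispecies coalescent for symmetric two-state substitution and constant population size. We prove consistency, with an exponential error bound, for variable population sizes and any nondegenerate mixture of finite-state Markov processes that act identically on contemporaneous lineages. These processes need not be reversible, stationary, or constant in time. Triples may be scored with Jukes–Cantor or F81 under any distribution of rates across sites. They may also be scored with a transition-biased K80, HKY, or Tamura–Nei model, with optional invariant sites and base frequencies of at least 1/8. If the data come from a mixture of transition-biased Tamura–Nei processes, any such mixture may be fitted, including HKY+Γ+I. Exact likelihood ties are broken by sequence identity, a rule needed only when a mixture is fitted. Scoring with the general time-reversible (GTR) model is consistent when that model is correct, divergence ages lie in a fixed range, and populations are sufficiently small. However, for every species tree there is a mixture of four GTR processes on which GTR scoring asymptotically gets every triple wrong.

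**Key words:** concatenation, multispecies coalescent, statistical consistency, model misspecification, molecular clock.

## Introduction

Incomplete lineage sorting gives different loci different genealogies, so a concatenated alignment is a sample from a mixture of trees. Fitting one tree to this mixture by maximum likelihood (ML) can converge on the wrong species tree (Kubatko and Degnan 2007; Roch and Steel 2015). DeGiorgio and Degnan (2010) proposed applying ML to three taxa at a time and combining the rooted triples with a supertree algorithm. Their Theorem 3 shows that this method, SMRT-ML, is consistent under a clock and constant population size, when the two-state Cavender–Farris–Neyman (CFN) model both generates the data and is fitted to them. On the basis of simulations, they suggested that consistency extends to richer models.

Their proof uses an exact solution of the three-taxon likelihood problem (Yang 2000; Chor et al. 2007). Zhu and Yang (2021) treated three-species concatenation under the Jukes–Cantor (JC) model. Even for JC, computing the maximum is algebraically difficult (Chor et al. 2006; Alonso and Álvarez 2026). We know of no consistency theorem for SMRT-ML with unequal base frequencies or transition bias.

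More is known about distance methods. Uncorrected distances recover a clocklike tree under stationary reversible substitution (Rzhetsky and Sitnikova 1996; see also Steel 2011). Dasarathy et al. (2015) gave finite-sample guarantees for concatenated distances under the coalescent and JC. Allman et al. (2019) proved that log-det distances recover an ultrametric species tree under mixtures of general time-reversible (GTR) processes with changing population sizes. These results do not settle the question for ML, whose score depends on three-way pattern frequencies.

Here, we treat the generating process and the fitted model separately. Theorem 4 shows that SMRT-ML is consistent for every nondegenerate clocklike mixture of Markov processes, provided that the fitted model belongs to one of two standard families. It also covers rate-variable Tamura–Nei models fitted to data of the same kind. The proof never locates the likelihood maximum. Instead, it shows that relabeling the leaves of any incorrectly resolved tree raises its likelihood. Theorems 6 and 7 concern a fitted GTR model, which is consistent when it is correct and populations are small, but can fail on mixtures.

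## Methods

### SuperMatrix Rooted Triple

Sequences use an alphabet of $k\ge2$ letters. Let $Q$ be a reversible rate matrix with positive stationary distribution $\pi$. We take $Q$ to be irreducible, or zero for invariant sites. On a three-leaf tree with edges of lengths $a,b,c$ leading to taxa A, B, C, the site pattern distribution is

$$F_{a,b,c}(x,y,z)=\sum_w\pi_w\,e^{aQ}(w,x)\,e^{bQ}(w,y)\,e^{cQ}(w,z).\tag{1}$$

A *fitted model* is a nonempty set of distributions $\nu$ on pairs $(\pi,Q)$, none concentrated on $Q=0$. Given $\nu$, we average (1) over $\nu$. The model is *homogeneous* if every $\nu$ is a point mass.

Under a clock, the triples AB|C, AC|B, and BC|A give the distributions $F_{a,a,c}$, $F_{a,c,a}$, and $F_{c,a,a}$, with $0\le a\le c$. If $\hat P$ is the table of observed pattern frequencies, the log-likelihood per site of a distribution $q$ is $\ell(q)=\sum\hat P\log q$. The *score* $\Lambda(\tau)$ of a triple $\tau$ is the supremum of $\ell$ over $a$, $c$, and $\nu$. Substitution parameters may therefore be fixed or estimated separately for each topology.

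SMRT-ML selects the highest-scoring triple for each set of three species and passes these triples to a supertree algorithm. In an exact tie, it selects the tied triple whose sister taxa agree at the most sites.

### Fitted Substitution Models

An *equal-input* matrix has $Q(x,y)=\beta\pi_y$ for $x\ne y$, with $\beta>0$. Examples are CFN, JC, and F81.

For DNA, call the purines and the pyrimidines the two *classes*, and let $\pi_g$ be the frequency of class $g$. A *transition-biased TN93* matrix (Tamura and Nei 1993) has $Q(x,y)=\beta\pi_y$ between classes, and

$$Q(x,y)=\beta\pi_y+\alpha_g\pi_y/\pi_g$$

for distinct $x,y\in g$, where $\beta>0$ and $\alpha_g\ge0$. This includes K80 and HKY whenever their transition/transversion rate ratio $\kappa$ is at least 1.

## Theory

We make the following assumptions.

1. The species tree is rooted and binary, with positive branch lengths and $n\ge3$ leaves, all at age 0. One lineage is sampled per species. Each site's gene tree follows the multispecies coalescent, with pairwise coalescence rate $2/\theta_e(t)$ in population $e$ at age $t$. These rates are positive and locally integrable, with infinite integral above the root.

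2. Each site has a *type*, drawn from a fixed distribution independently of its gene tree. A type consists of a finite-state Markov process and a map from its states to letters. The process runs forward in time, with a specified law at each age and transition matrix $T(s,t)$ from age $s$ to age $t<s$. It is the same on all lineages, and lineages evolve independently after they split. With positive probability the type is *regular*: its map is onto, and each $T(s,t)$ is invertible with positive entries.

3. The alignment concatenates $m$ independent loci of lengths $L_1,\dots,L_m$. Dependence within a locus is arbitrary. We write $\omega_m=\sum L_i^2/(\sum L_i)^2$, and consistency refers to the limit $\omega_m\to0$.

4. Given compatible triples, the supertree algorithm returns a tree displaying all of them.

Assumption 2 is our clock and nondegeneracy condition. It allows GTR+Γ+I, mixtures of different matrices, nonreversible and nonstationary processes, and hidden states such as covarions. Assumption 3 allows recombination within loci.

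We consider three settings. The first two place no further condition on the data.

- **Setting I.** Each fitted $\nu$ is one equal-input matrix multiplied by a random site rate, which may have any distribution.
- **Setting II.** Each fitted $\nu$ is one transition-biased TN93 matrix, optionally mixed with invariant sites. Both classes have frequency at least $1/4$, and the two frequencies within a class differ by a factor of at most 5. These conditions hold if all four fitted frequencies are at least $1/8$.
- **Setting III.** Each fitted $\nu$ is any mixture of transition-biased TN93 matrices and invariant sites. Each generating type is invariant or a stationary transition-biased TN93 process, and with positive probability both of its $\alpha_g$ are positive.

Fix three species with true triple AB|C, divergence ages $\rho_1<\rho_0$, and pattern distribution $P$. For arrays indexed by patterns, write $\langle P,K\rangle=\sum PK$, $\|K\|=\max|K|$, and $q^*(x,y,z)=q(x,z,y)$. Call $K$ *antisymmetric* if $K^*=-K$. If $q=F_{a,a,c}$ is positive, then $q^*=F_{a,c,a}$ and

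$$\ell(q)-\ell(q^*)=\langle\hat P,K_q\rangle,\qquad K_q=\log(q/q^*).\tag{2}$$

The array $K_q$ is antisymmetric, so we compute $\langle P,K\rangle$ for antisymmetric $K$.

Let $E$ be the event that the A and B lineages coalesce at an age $u<\rho_0$. On its complement the three lineages are exchangeable, and the contribution to $\langle P,K\rangle$ is zero. On $E$, let $t$ be the age of the second coalescence. Let $W$ and $W'$ be the states at age $u$ of the AB lineage and the C lineage. Let $p$ and $p'$ be the distributions of a present-day letter descended from $W$ and from $W'$.

The conditional pattern distribution is $p\otimes p\otimes p'$. Given the type and $(u,t)$, the pair $(W,W')$ is exchangeable. Antisymmetry gives

$$\langle p\otimes p\otimes p'+p'\otimes p'\otimes p,K\rangle=\langle(p-p')\otimes p\otimes p',K\rangle=\langle(p-p')\otimes(p-p')\otimes p',K\rangle.$$

Writing $K_z[\delta]=\sum_{x,y}K(x,y,z)\delta_x\delta_y$, we obtain

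$$\langle P,K\rangle=\tfrac12\,\mathbb E\Big[1_E\sum_zp'(z)\,K_z[p-p']\Big].\tag{3}$$

Call an antisymmetric $K$ *admissible* if it has two properties. First, $K_z[\delta]\ge0$ for every $z$ and every $\delta$ whose entries sum to zero. Second, the entries $K(x,x,z)$ are nonnegative and the largest of them equals $\|K\|$. All proofs are in the Appendix.

**Lemma 1.** *Under Assumptions 1 and 2, there is $\lambda>0$ such that $\langle P,K\rangle\ge\lambda\|K\|$ for every admissible $K$.*

**Lemma 2.** *Let $q=F_{a,a,c}$, with $a\le c$, be a positive fitted distribution. In Settings I and II, $K_q$ is admissible. Under Assumptions 1 and 2, in all three settings, $\langle P,K_q\rangle\ge\lambda\|K_q\|$ for a constant $\lambda>0$ independent of $q$.*

**Lemma 3.** *Under Assumptions 1 and 2, in each setting there is $\eta>0$ such that $\|\hat P-P\|_1<\eta$ implies the following.*

*(a) AB|C has maximal score, and A and B agree at more sites than either other pair.*

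*(b) A wrong triple can tie with AB|C only if its supremum is not attained.*

*(c) If the fitted model is homogeneous, no wrong triple ties with AB|C.*

**Theorem 4.** *Under Assumptions 1–4, in each of Settings I–III, there is $\eta>0$, depending only on the setting and the generating model, such that SMRT-ML returns the rooted species tree topology with probability at least*

$$1-\binom n3\,2^{k^3}\exp\Big(-\frac{\eta^2}{2\omega_m}\Big).$$

*In particular, SMRT-ML is statistically consistent. For homogeneous fitted models, the bound holds however ties are broken.*

Theorem 3 of DeGiorgio and Degnan (2010) is the consistency statement in Setting I with $\theta$ constant and CFN as both the generating and the fitted model.

**Corollary 5.** *In Theorem 4, fix a distribution of stationary, time-homogeneous types and constants $0<\rho_-<\rho_+$ and $\theta_->0$. Suppose that all divergence ages lie in $[\rho_-,\rho_+]$ and that $\theta_e(t)\ge\theta_-$. Let $f$ be the shortest internal branch length in coalescent units. Then $C(1-e^{-f})^{-2}\log(n/\varepsilon)$ loci of any common length give error probability at most $\varepsilon$, where $C$ depends only on the fixed quantities.*

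The remaining results apply to a fitted GTR model without rate variation.

**Theorem 6.** *Under Assumptions 1–4, suppose that all sites evolve at stationarity under one irreducible reversible matrix $Q$, and that the fitted model is homogeneous and contains $Q$. For any $0<\rho_-<\rho_+$, there is $\theta_+>0$ such that SMRT-ML is consistent whenever all divergence ages lie in $[\rho_-,\rho_+]$ and $\theta_e(t)\le\theta_+$. The internal branches may be arbitrarily short.*

**Theorem 7.** *Let the fitted model be homogeneous and contain a matrix $Q$ such that the eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ of $-Q$ satisfy $\lambda_2>2\lambda_1$, and the right eigenvector for $\lambda_1$ has at least three distinct entries. For every species tree and population history satisfying Assumption 1, there is a mixture of $k$ stationary irreducible reversible processes for which, under Assumption 3, the probability that all $\binom n3$ estimated triples are wrong tends to 1 as $\omega_m\to0$.*

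The full GTR model meets the hypothesis of Theorem 7. A K80 matrix with $\kappa>3$ has $\lambda_2>2\lambda_1$. Conjugate it by a small generic rotation that fixes the constant vector. The result is a symmetric rate matrix with the same eigenvalues, and its eigenvector for $\lambda_1$ has distinct entries.

## Discussion

### Overview of Results and Implications

Under a clock, the fitted model need not resemble the generating process. Setting I includes the experiment of DeGiorgio and Degnan (2010) in which GTR sequences were analyzed under JC. Setting III includes correctly specified HKY+Γ+I with $\kappa>1$ and any positive base frequencies. Lemma 3 holds simultaneously for all fitted models in a setting. Thus, the model may be chosen from the data, for example by using empirical base frequencies, as long as it stays within the setting.

Theorem 7 shows that some restriction on the fitted model is necessary. Setting II cannot be enlarged to contain a neighborhood, within GTR, of any K80 matrix with $\kappa>3$. On the data constructed there, JC scoring asymptotically recovers every triple and GTR scoring recovers none. The construction uses nearly saturated sequences, so it does not indicate how often such failures occur in practice.

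### Related Approaches

The cancellation of exchangeable deep coalescences is standard and also underlies the calculation of DeGiorgio and Degnan (2010). Allman et al. (2019) introduced positive definite quadratic forms to compare pairwise pattern frequencies in coalescent mixtures. Equation (3) brings a similar positivity argument to three-way likelihood ratios, without requiring reversibility. Inconsistency of ML on mixtures was shown by Chang (1996) and by Štefankovič and Vigoda (2007), whose examples mix nonclocklike branch lengths. In Theorem 7, every component obeys a clock and three taxa suffice.

### Summary

SMRT-ML is consistent for general clocklike substitution when triples are scored as in Setting I or II. We have not settled the case of a correctly specified GTR model with large $\theta$, or that of TN93+Γ fitted to data outside Setting III. Our results also do not cover the variant that drops the clock and roots triples with an outgroup.

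## Appendix

**Proof of Lemma 1.** Define

$$M_z=\tfrac12\mathbb E\big[1_E\,p'(z)(p-p')(p-p')^{\mathsf T}\big].$$

By (3), $\langle P,K\rangle=\sum_{x,y,z}K(x,y,z)M_z(x,y)$. The event $E$ has positive probability. For a regular type, every pair $(W,W')$ has positive probability, and the possible vectors $p$ are positive and span $\mathbb R^k$. Their differences therefore span the sum-zero subspace, and each $M_z$ is positive definite on that subspace.

Let $2\lambda$ be the least eigenvalue of any $M_z$ on the subspace. Choose $x\ne z$ with $K(x,x,z)=\|K\|$, and let $d=e_x-e_z$ be the difference of the corresponding unit vectors. Then $M_z-\lambda dd^{\mathsf T}$ is a sum of matrices $\delta\delta^{\mathsf T}$ with sum-zero $\delta$, as is every other $M_{z'}$. Admissibility gives

$$\langle P,K\rangle\ge\lambda K_z[d]=\lambda\big[K(x,x,z)+K(z,z,x)\big]\ge\lambda\|K\|.\qquad\square$$

**Proof of Lemma 2.** Positivity forces $a>0$, and $K_q=0$ if $c=a$, so assume $0<a<c$. First consider a single matrix, and absorb $\beta$ into the lengths so that $\beta=1$. Then

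$$e^{dQ}(w,x)=e^{-d}\pi_x\big[e^d-1+J_d(w,x)\big].\tag{4}$$

For equal input, $J_d(w,x)=1_{w=x}/\pi_x$. For TN93, $J_d$ vanishes between classes, and within class $g$,

$$J_d(w,x)=\frac{1-e^{-\alpha_gd}}{\pi_g}+\frac{e^{-\alpha_gd}\,1_{w=x}}{\pi_x}.$$

In both cases $\sum_w\pi_wJ_d(w,x)=1$ and $\sum_w\pi_wJ_d(w,x)J_{d'}(w,y)=J_{d+d'}(x,y)$. Put

$$U=e^a-1,\qquad V=e^c-1,\qquad N=U^2V+2UV+U^2.$$

Expanding (1), the array $\tilde F=e^{2a+c}F_{a,a,c}/(\pi_x\pi_y\pi_z)$ equals

$$N+VJ_{2a}(x,y)+UJ_{a+c}(x,z)+UJ_{a+c}(y,z)+\sum_w\pi_wJ_a(w,x)J_a(w,y)J_c(w,z).\tag{5}$$

*Setting I.* The last term of (5) vanishes on nonconstant patterns. After restoring the factor $e^{-2a-c}$ and averaging over site rates, we have on these patterns

$$\frac{q(x,y,z)}{\pi_x\pi_y\pi_z}=\bar N+\bar V\frac{1_{x=y}}{\pi_x}+\bar U\Big(\frac{1_{x=z}}{\pi_x}+\frac{1_{y=z}}{\pi_y}\Big),\qquad\bar V\ge\bar U.$$

Hence $K_q(x,y,z)=b_x(1_{x=y}-1_{x=z})$ for some $b_x\ge0$. For sum-zero $\delta$, this gives $(K_q)_z[\delta]=\sum_xb_x\delta_x^2$. So $K_q$ is admissible, and Lemma 1 applies.

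*The TN93 probabilities.* Let $g=\{x,x'\}$ be one class and $\{z,z'\}$ the other. Write

$$\alpha=\alpha_g,\quad s=e^{-\alpha a},\quad r=e^{-\alpha c},\quad h=1/\pi_g,\quad j=1/\pi_x,\quad D=h(1-r),$$

$$G_1=N+hV(1-s^2),\qquad G_2=N+hU(1-sr),$$

$$H=G_1+2hU(1-sr)+h^2\big[(1-r)(1-s^2)+r(1-s)^2\big].$$

Equation (5) gives

$$\begin{aligned}
\tilde F(x,x',z)&=G_1,&\tilde F(x,z,x')&=G_2,\\
\tilde F(x,x,z)&=G_1+js^2V,&\tilde F(x,z,x)&=G_2+jsrU,\\
\tilde F(x,x,x')&=H+js^2(V+D),\quad&\tilde F(x,x',x)&=H+jsr\big(U+h(1-s)\big).
\end{aligned}\tag{6}$$

Let $\mathcal S$ be the set of patterns of the three forms on the left, over both classes. Every pattern not represented in (6) has equal last entries or has the form $(x,z,z')$. For these patterns, $\tilde F=\tilde F^*$.

For $\alpha>0$, convexity of $e^d-1$ and concavity of $1-e^{-\alpha d}$ give

$$\frac VU\ge\frac ca>\frac{a+c}{2a}\ge\frac{1-sr}{1-s^2}\ge1.$$

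Thus $1<G_1/G_2\le V/U$ if $\alpha>0$, while $G_1=G_2$ if $\alpha=0$. Since $s\ge r$, each left entry in (6) is at least its right entry, strictly so if $\alpha>0$.

*Setting III.* These signs do not depend on the parameters, so they survive mixing. Hence $K_q\ge0$ on $\mathcal S$, and $\|K_q\|$ is attained there. On $E$, the generating distribution for a given type is $F_{u,u,2t-u}$, so $P-P^*>0$ on $\mathcal S$. Therefore

$$\langle P,K_q\rangle=\sum_{\mathcal S}(P-P^*)K_q\ge\min_{\mathcal S}(P-P^*)\,\|K_q\|.$$

*Setting II.* Invariant sites do not change $K=K_q$, so we omit them. Put

$$X=K(x,x,z),\quad Y=K(x,x',z),\quad Z=K(x,x,x'),\quad Z'=K(x',x',x),$$

$$X_0=\log\frac{G_1+js^2V}{G_1+jsrU}.$$

From (6) and $1\le G_1/G_2\le V/U$, we obtain

$$0\le Y\le X,\qquad X-Y\le X_0\le X.\tag{7}$$

Since also $Z\ge0$, the second property of admissibility holds. The main step toward the first is to show that

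$$\tfrac49X_0\le Z\le2X_0,\qquad Z'\ge Z/5.\tag{8}$$

For $\xi,\Delta\ge0$, let $\varphi(\xi,\Delta)=\log[(1+\xi)/(1+\xi e^{-\Delta})]$. In each variable separately, $\varphi$ is nondecreasing, concave, and zero at zero. We have $X_0=\varphi(\xi_1,\Delta_1)$ and $Z=\varphi(\xi_2,\Delta_2)$, where

$$\xi_1=\frac{js^2V}{G_1},\quad\xi_2=\frac{js^2(V+D)}H,\quad\Delta_1=\log\frac{sV}{rU},\quad\Delta_2=\log\frac{s(V+D)}{r(U+h(1-s))}.$$

Also, $Z'=\varphi(\xi_2\pi_x/\pi_{x'},\Delta_2)\ge Z/5$. So (8) follows once we prove

$$\tfrac23\le\xi_2/\xi_1\le2,\qquad\tfrac23\le\Delta_2/\Delta_1\le1.$$

Both ratios equal 1 if $\alpha=0$. Assume $\alpha>0$, and recall that $D\le h\le4$.

To bound $\xi_2/\xi_1=(VG_1+DG_1)/(VH)$, compare

$$\begin{aligned}
V(H-G_1)&=2UVh(1-sr)+h^2V\big[(1-r)(1-s^2)+r(1-s)^2\big],\\
DG_1&=DN+h^2V(1-r)(1-s^2).
\end{aligned}\tag{9}$$

Because $r\le s$, we have $r(1-s)^2\le\frac12(1-r)(1-s^2)$. Moreover,

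$$\frac{h(1-sr)}D=1+\frac{1-e^{-\alpha a}}{e^{\alpha c}-1}\le1+\frac ac,\qquad\frac N{UV}=2+\frac{e^a-1}{1-e^{-c}}\ge2+\frac ac.$$

As $2(1+a/c)\le\frac32(2+a/c)$, it follows that $V(H-G_1)\le\frac32DG_1$. Hence $\xi_2/\xi_1\ge\frac23$.

In the other direction, (9) and $h(1-sr)\ge D$ give

$$VG_1+DG_1-VH\le DU^2(1+V).$$

They also give $VH\ge VN+2DUV\ge U^2V(V+3)+2DUV$. Now $DU^2\le DUV$. Furthermore, $DU^2V$ is at most $DUV$ if $U\le1$, and at most $U^2V(V+3)$ if $U\ge1$. Thus $DU^2(1+V)\le VH$, and $\xi_2/\xi_1\le2$.

Both $\Delta_i$ vanish at $c=a$, so it suffices to compare their derivatives in $c$. With $\chi=(1+V)/V$,

$$\Delta_1'=\alpha+\chi,\qquad\Delta_2'=\alpha+\frac{V\chi+\alpha(h-D)}{V+D}.$$

We have $\Delta_2'\le\Delta_1'$ because $\alpha(h-D)/D=\alpha/(e^{\alpha c}-1)\le1/c\le\chi$. The bound $\Delta_2'\ge\frac23\Delta_1'$ is equivalent to

$$\alpha c\,(V+3h-2D)\ge c\chi\,(2D-V).\tag{10}$$

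This is immediate if $V\ge2D$. Otherwise, put $\zeta=D/h$, so that $\alpha c=-\log(1-\zeta)\ge\zeta$ and

$$\alpha c\,(3-2\zeta)=3\zeta-\frac{\zeta^2}2+\sum_{i\ge4}\frac{i-3}{i(i-1)}\zeta^i\ge\frac52\zeta.$$

The left side of (10) is therefore at least $D(5/2+V/4)$. Since $c\chi=(1+V)\log(1+V)/V\le1+V/2$, the right side is at most $D(1+V/2)(2-V/4)$. The first of these bounds exceeds the second by $D(V-2)^2/8\ge0$. This proves (10), and hence (8).

Finally, let $\delta$ have sum zero. Put $\sigma=\delta_z+\delta_{z'}$ and $\mu=\delta_{x'}$, so that $\delta_x=-\sigma-\mu$. Then

$$K_x[\delta]=\sum_{v,w\in\{z,z'\}}K(v,w,x)\delta_v\delta_w+X\sigma^2+(X-Y+Z)\sigma\mu+(Z+Z')\mu^2.$$

By (7) for the other class, the matrix in the first sum is a nonnegative constant matrix plus a nonnegative diagonal matrix. That sum is therefore nonnegative. The remaining binary form is nonnegative because, by (7) and (8),

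$$(X-Y+Z)^2\le(X_0+Z)^2\le\big(2+\tfrac94+\tfrac49\big)X_0Z\le\tfrac{24}5XZ\le4X(Z+Z').$$

The letter $x$ was arbitrary, so $K$ is admissible and Lemma 1 applies. $\square$

**Proof of Lemma 3.** The array $K^0=1_{x=y}-1_{x=z}$ is admissible by the calculation in Setting I. Choose $\lambda$ to satisfy both Lemmas 1 and 2. Regular types make $P$ positive. They also make the two-taxon marginal $P_{AB}$ positive definite, since it is an average of matrices $pp^{\mathsf T}$ whose vectors span $\mathbb R^k$. Set

$$\eta=\min\{\lambda,\ \min P,\ \text{least eigenvalue of }P_{AB}\}.\tag{11}$$

Suppose that $\|\hat P-P\|_1<\eta$, and let $\epsilon=\lambda-\|\hat P-P\|_1>0$. Then $\hat P$ is positive, so any distribution with a zero entry has $\ell=-\infty$. For positive fitted $q=F_{a,a,c}$, equation (2) and Lemma 2 give

$$\ell(F_{a,a,c})-\ell(F_{a,c,a})\ge\epsilon\|K_q\|,\qquad\ell(F_{a,a,c})-\ell(F_{c,a,a})\ge\epsilon\|K_q\|.\tag{12}$$

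The second inequality follows by exchanging A and B, which leaves $P$ and $q$ unchanged.

(a) Take suprema in (12). The claim about agreement follows from $\langle\hat P,K^0\rangle\ge\epsilon$ and the same exchange.

(b) Suppose that a wrong triple ties and attains its supremum. By (12), the corresponding $q=F_{a,a,c}$ maximizes $\ell$ for AB|C and has $K_q=0$ and $a>0$.

Under the fitted $\nu$, two leaves at distance $d$ agree with probability

$$I(d)=\int\sum_x\pi_xe^{dQ}(x,x)\,d\nu.$$

The spectral theorem gives $I'(d)<0$ for $d>0$. It also bounds the $L^2(\pi)$ operator norm of $Qe^{dQ}$ by $1/d$. Hence $F_{a,b,c}$ is continuously differentiable at positive lengths, for any $\nu$.

Since $K_q=0$, we have $I(2a)=I(a+c)$, and so $c=a$. Define

$$S=(\partial_c-\partial_b)\log F_{a,b,c}\big|_{b=c=a}=\lim_{c\downarrow a}\frac{K_{F_{a,a,c}}}{c-a}.\tag{13}$$

This array is nonzero, because summing $F_{a,a,a}S$ over patterns with $x=y$ gives $-I'(2a)$.

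Let $\ell_1,\ell_2,\ell_3$ be the partial derivatives of $\ell(F_{a,b,c})$ at $(a,a,a)$. Optimality among trees with three equal edges gives $\ell_1+\ell_2+\ell_3=0$. Dividing (12) by $c-a$ and letting $c\downarrow a$ gives $\ell_3-\ell_i\ge\epsilon\|S\|>0$ for $i=1,2$. Thus $\ell_3>0$, and lengthening the edge to C raises the likelihood. This is a contradiction.

(c) Suppose that AC|B ties; the other case is the same. Choose fitted distributions $q_i$ of topology AB|C with $\ell(q_i^*)$ tending to the common score. By (12), $K_{q_i}\to0$ and $\ell(q_i)$ tends to that score. Since $\hat P>0$, the entries of $q_i$ stay bounded away from zero.

Normalize $\beta=1$. Pass to a subsequence along which $\pi$ converges and $a$, $c$, and any $\alpha_g$ converge in $[0,\infty]$. The limiting $\pi$ is positive, as it is a marginal of $\lim q_i$. The limiting $a$ is also positive. Indeed, A and B lie in different classes (for equal input, have different letters) with fitted probability at most $1-e^{-2a}$.

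For $d>0$, formula (4) extends continuously to $\alpha_g=\infty$ and to $d=\infty$. We may therefore adjoin the limiting parameters without changing the scores or (12). If the limiting $a$ is finite, the argument for (b) applies unchanged and gives a contradiction.

If $a=\infty$, the maximizing distribution is $\pi\otimes\pi\otimes\pi$. For finite $a'$,

$$\ell(F_{a',a',\infty})-\ell(\pi\otimes\pi\otimes\pi)=\sum_{x,y}\hat P_{AB}(x,y)\log\big(1+\Gamma(x,y)\big),$$

where $\Gamma(x,y)=e^{2a'Q}(x,y)/\pi_y-1$. The matrix $\Gamma$ is nonzero and positive semidefinite, and it tends to zero as $a'\to\infty$. By (11), the symmetric part of $\hat P_{AB}$ is positive definite. The difference above is thus at least $c_0\|\Gamma\|-O(\|\Gamma\|^2)$ for some $c_0>0$. This is positive for large $a'$, again a contradiction. $\square$

**Proof of Theorem 4.** For any set $\mathcal A$ of patterns, $\hat P(\mathcal A)$ has mean $P(\mathcal A)$. It is a weighted average of $m$ independent variables in $[0,1]$, and the squared weights sum to $\omega_m$. Hoeffding's (1963) inequality gives

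$$\Pr\big[\hat P(\mathcal A)-P(\mathcal A)\ge\eta/2\big]\le e^{-\eta^2/(2\omega_m)}.\tag{14}$$

Now $\|\hat P-P\|_1=2\max_{\mathcal A}[\hat P(\mathcal A)-P(\mathcal A)]$. Take the least value of (11) over all triples, and sum (14) over the $2^{k^3}$ sets and $\binom n3$ triples. Outside the resulting event, Lemma 3 shows that every selected triple is correct. A rooted binary tree is determined by its triples (Steel 1992), so Assumption 4 completes the proof. $\square$

**Proof of Corollary 5.** The event $E\cap\{t\ge\rho_0+1\}$ has probability at least $(1-e^{-f})e^{-2/\theta_-}$. On it, $(u,t-u)$ lies in the compact set $[\rho_-,\rho_+]\times[1,\infty]$.

For a fixed regular type, the conditional versions of $M_z$, $P$, and $P_{AB}$ are continuous on this set. The entries and eigenvalues used to define (11) are positive throughout it, and so have a positive minimum. In Setting III the same holds for $P-P^*$ on $\mathcal S$ when both $\alpha_g>0$, by (6) and its normalized limit as $c\to\infty$. All other contributions are nonnegative or positive semidefinite.

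Averaging over types gives $\eta\ge c_1(1-e^{-f})$, with $c_1>0$ depending only on the fixed quantities. Apply Theorem 4 with $\omega_m=1/m$. $\square$

For the last two theorems, we compute scores with $P$ in place of $\hat P$. Since $\log q\le0$, this replacement changes every log-likelihood by a factor between $\min\hat P/P$ and $\max\hat P/P$. Scores are therefore continuous at positive $P$. By (14), a strict inequality between scores at $P$ holds at $\hat P$ with probability tending to 1. At $P$, the two wrong triples have equal scores by symmetry.

**Lemma 8.** *Let a homogeneous fitted model contain $Q$. Fix $a>0$, and define $S$ by (13). Let $P_i\to F_{a,a,a}$ be distributions invariant under exchange of A and B. Suppose that, for some $\epsilon_i>0$, the limit $\Phi(K)=\lim\langle P_i,K\rangle/\epsilon_i$ exists for every antisymmetric $K$, and that $\Phi(S)\ne0$. Then, for large $i$, the difference $\Lambda(\mathrm{AB|C})-\Lambda(\mathrm{AC|B})$ at $P_i$ has the sign of $\Phi(S)$.*

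**Proof.** We may close the model under positive scaling and under limits among irreducible matrices, since this does not change scores. We may then fix the two short edges at length $a$.

The remaining parameters $(Q',c')$ are recovered from the pairwise marginals, whose transition matrices are $e^{2aQ'}$ and $e^{(a+c')Q'}$. These matrices have positive eigenvalues, so the principal logarithm makes the recovery continuous near $F_{a,a,a}$. Small closed balls about $F_{a,a,a}$ thus correspond to compact parameter sets that shrink to $(Q,a)$.

Any distribution with likelihood at least that of $F_{a,a,a}$ has Kullback–Leibler divergence from $P_i$ tending to zero. By Pinsker's inequality, it eventually lies in any given such ball. Hence, for large $i$, each topology has a maximizer, and its parameters tend to $(Q,a)$.

If $\Phi(S)>0$, let $(Q_i,c_i)$ be maximizing parameters for AC|B. If $\Phi(S)<0$, let them be maximizing parameters for AB|C. Put $q_i=F_{a,a,c_i}$, computed with $Q_i$. Let $S_i=K_{q_i}/(c_i-a)$, interpreted by (13) if $c_i=a$. Then $S_i\to S$, so $\langle P_i,S_i\rangle$ eventually has the sign of $\Phi(S)$.

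If $c_i>a$, equation (2) shows that exchanging B and C strictly improves the chosen maximizer, as required. If $c_i=a$, the partial derivatives satisfy

$$\ell_1=\ell_2,\qquad\ell_1+\ell_2+\ell_3=0,\qquad\ell_3-\ell_2=\langle P_i,S_i\rangle.$$

When $\Phi(S)>0$, we get $\ell_3>0$, and lengthening the edge to C gives a better tree of topology AB|C. When $\Phi(S)<0$, we get $\ell_2>0$, and lengthening the edge to B gives a better tree of topology AC|B. $\square$

**Proof of Theorem 6.** If the theorem fails, there is a sequence of triples with $\bar\theta=\sup\theta_e(t)\to0$ and $\Lambda(\mathrm{AB|C})\le\Lambda(\mathrm{AC|B})$ at their distributions $P_i$. Pass to a subsequence with $\rho_1\to a$ and $2\rho_0-\rho_1\to c$. Coalescent waiting times tend to zero in probability, so $P_i\to F_{a,a,c}$.

Suppose that $c>a$. The limit is not invariant under exchange of A and C, whereas every distribution of topology AC|B is. Its Kullback–Leibler divergence from that family is therefore positive. So AB|C has the strictly larger score at the limit, and hence for large $i$. This is a contradiction.

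Suppose that $c=a$. On $E$, put $d=t-u$. For antisymmetric $K$, uniformly in $u\in[\rho_-,\rho_+]$,

$$\langle F_{u,u,u+2d},K\rangle=2d\,\langle\partial_cF_{u,u,u},K\rangle+O(d^2).$$

Let $\epsilon_i=\mathbb E[2d\,1_E]$, and write $d=(\rho_0-u)+\tau$. The first term is at most $\rho_0-\rho_1\to0$. The waiting time $\tau$ has hazard at least $2/\bar\theta$, so $\mathbb E[\tau^2\mid E]\le\bar\theta\,\mathbb E[\tau\mid E]$. Thus $\mathbb E[d^21_E]=o(\epsilon_i)$, and

$$\Phi(K)=\langle\partial_cF_{a,a,a},K\rangle=\tfrac12\sum F_{a,a,a}\,S\,K.$$

Since $S\ne0$, we have $\Phi(S)>0$, and Lemma 8 gives a contradiction. $\square$

**Proof of Theorem 7.** We first find a direction in which all the forms $S_z$ are negative. Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors in $L^2(\pi)$ for the eigenvalues $\lambda_1,\lambda_2,\dots$. Because $\phi_1$ takes at least three values, the vectors $1,\phi_1,\phi_1^2$ are linearly independent. Choose $\delta$ with

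$$\sum_x\delta_x=\sum_x\delta_x\phi_1(x)=0,\qquad\sum_x\delta_x\phi_1(x)^2=1.$$

Put $X_i=e^{-\lambda_ia}\phi_i(x)$, $Y_i=e^{-\lambda_ib}\phi_i(y)$, and $Z_i=e^{-\lambda_ic}\phi_i(z)$. By (1), $F_{a,b,c}/(\pi_x\pi_y\pi_z)$ is a fixed polynomial in these variables, equal to $1+\sum_iX_iY_i$ when all $Z_i=0$. Its logarithm is a convergent power series near zero, in which $X_1^2Y_1^2$ has coefficient $-1/2$. The operator $\partial_c-\partial_b$ multiplies each monomial by a constant, which is $2\lambda_1$ for this monomial.

Summation against $\delta_x\delta_y$ annihilates every monomial whose $X$-part is $1$ or $X_1$, or whose $Y$-part is $1$ or $Y_1$. Set $b=c=a$ and let $a\to\infty$. Because $\lambda_2>2\lambda_1$, the surviving terms other than $X_1^2Y_1^2$ sum to $o(e^{-4\lambda_1a})$. Hence

$$S_z[\delta]=-\lambda_1e^{-4\lambda_1a}(1+o(1))\quad\text{for every }z.$$

Fix $a$ so large that all these numbers are negative.

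We now construct the data. For each letter $w$, let $v_w=e^{aQ}(w,\cdot)$, regarded as a column vector. Let $\psi_w(x)$ be proportional to $\delta_x/v_w(x)$, normalized so that $\delta^{\mathsf T}\psi_w=1$. Define

$$\Pi_w=\mathbf 1v_w^{\mathsf T},\qquad\Pi'_w=\psi_w\delta^{\mathsf T},\qquad Q_w=\Pi_w-\mathrm{Id}+\gamma\Pi_w'.$$

For small $\gamma\in(0,1)$, each $Q_w$ has positive off-diagonal entries and zero row sums, and is reversible with respect to $v_w$. The projections $\Pi_w$ and $\Pi_w'$ annihilate each other, so

$$e^{dQ_w}=\Pi_w+e^{-(1-\gamma)d}\Pi_w'+e^{-d}(\mathrm{Id}-\Pi_w-\Pi_w').$$

With probability $\pi_w$, let a site evolve at stationarity under $RQ_w$. Fix a triple and let $R\to\infty$. Every pendant gene tree edge has length at least $\rho_1>0$, so

$$P\to\sum_w\pi_w\,v_w\otimes v_w\otimes v_w=F_{a,a,a}.$$

On $E$, for a site of type $w$,

$$p-p'=e^{-(1-\gamma)Ru}\Big[\big(\psi_w(W)-\psi_w(W')\big)\delta+O(e^{-\gamma R\rho_1})\Big].$$

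With $\epsilon_R=\mathbb E[1_Ee^{-2(1-\gamma)Ru}]$, equation (3) becomes

$$\langle P,K\rangle/\epsilon_R=\sum_zc_z(R)\,K_z[\delta]+o(1),$$

where the coefficients $c_z(R)$ are nonnegative and bounded. Their sum is bounded away from zero. Indeed, given $E$ and $u$, the event $t\ge\rho_0+1$ has a fixed positive probability. On that event, $W$ and $W'$ are uniformly asymptotically independent with law $v_w$, and $\psi_w$ is not constant.

Every sequence $R\to\infty$ therefore has a subsequence along which $\Phi$ exists and $\Phi(S)<0$. By Lemma 8, the true triple has a strictly smaller score than both alternatives for all sufficiently large $R$. There are finitely many triples, so one value of $R$ works for all of them. $\square$

## References

Allman ES, Long C, Rhodes JA. 2019. Species tree inference from genomic sequences using the log-det distance. *SIAM J Appl Algebra Geom.* 3:107–127.

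Alonso ME, Álvarez E. 2026. A computation of maximum likelihood for 4-states-triplets under Jukes-Cantor and MC. arXiv:2601.15517.

Chang JT. 1996. Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters. *Math Biosci.* 134:189–215.

Chor B, Hendy M, Penny D. 2007. Analytic solutions for three taxon ML trees with variable rates across sites. *Discrete Appl Math.* 155:750–758.

Chor B, Hendy M, Snir S. 2006. Maximum likelihood Jukes-Cantor triplets: analytic solutions. *Mol Biol Evol.* 23:626–632.

Dasarathy G, Nowak R, Roch S. 2015. Data requirement for phylogenetic inference from multiple loci: a new distance method. *IEEE/ACM Trans Comput Biol Bioinform.* 12:422–432.

DeGiorgio M, Degnan JH. 2010. Fast and consistent estimation of species trees using supermatrix rooted triples. *Mol Biol Evol.* 27:552–569.

Hoeffding W. 1963. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc.* 58:13–30.

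Kubatko LS, Degnan JH. 2007. Inconsistency of phylogenetic estimates from concatenated data under coalescence. *Syst Biol.* 56:17–24.

Roch S, Steel M. 2015. Likelihood-based tree reconstruction on a concatenation of aligned sequence data sets can be statistically inconsistent. *Theor Popul Biol.* 100:56–62.

Rzhetsky A, Sitnikova T. 1996. When is it safe to use an oversimplified substitution model in tree-making? *Mol Biol Evol.* 13:1255–1265.

Steel M. 1992. The complexity of reconstructing trees from qualitative characters and subtrees. *J Classification.* 9:91–116.

Steel M. 2011. Can we avoid "SIN" in the house of "no common mechanism"? *Syst Biol.* 60:96–109.

Štefankovič D, Vigoda E. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. *J Comput Biol.* 14:156–189.

Tamura K, Nei M. 1993. Estimation of the number of nucleotide substitutions in the control region of mitochondrial DNA in humans and chimpanzees. *Mol Biol Evol.* 10:512–526.

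Yang Z. 2000. Complexity of the simplest phylogenetic estimation problem. *Proc R Soc Lond B.* 267:109–116.

Zhu T, Yang Z. 2021. Complexity of the simplest species tree problem. *Mol Biol Evol.* 38:3993–4009.
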